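\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\Mb}{\overline{M}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\tmix}{t_{\mathsf{mix}}}
\newcommand{\thit}{t_{\mathsf{hit}}}
\newcommand{\mloc}{m_{\mathsf{loc}}}
\newcommand{\pimin}{\pi_\star}
\newcommand{\Ns}{N_\star}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\TV}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1 \vert\kern-0.25ex\vert\kern-0.25ex\vert}}
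\DeclareMathOperator{\osc}{osc}

\title{Minimax Localization of a Faulty State \\ Against a Reference Ergodic Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An identity tester may reject a Markov chain without finding any state whose transition probabilities are wrong. We determine, up to logarithmic factors, how long a single trajectory must be in order to name such a state. As in testing, the length depends on the reference chain alone. It is larger than for testing, however, and its dependence on the error probability $\delta$ is not logarithmic. For slowly mixing references on $d$ states, the minimax rate is the testing rate multiplied by $\min_{\ell\ge1}d^{1/\ell}\delta^{-(\ell-1)/2}$, a factor of order $\exp\sqrt{2\ln d\,\ln(1/\delta)}$ when $\delta$ is fixed. For a particular reference the gap can be polynomial: the random walk on a path can be tested in about $d^2$ steps, while naming a faulty state takes $\tilde\Theta(d^3)$.
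\end{abstract}

\section{Introduction}

Suppose that we observe one trajectory of an unknown $d$-state Markov chain $M$ and compare it with a known ergodic chain $\Mb$. \citet{WK} showed that
\begin{equation}\label{eq:WK}
\tilde O\left(\frac1{\pimin}\max\left\{\frac{\sqrt d}{\eps^2},\ \tmix\right\}\right)
\end{equation}
steps suffice to decide whether $M=\Mb$ or some row of $M$ is $\eps$-far in total variation from the same row of $\Mb$. The minimum stationary probability $\pimin$ and the mixing time $\tmix$ are those of $\Mb$, and nothing is assumed about $M$.

Their tester has two ways to reject. If the transitions out of a state fail an iid identity test, then we have found a wrong row. If a state receives too few visits, then we have not: its row may be correct, with the cause lying elsewhere. The second kind of rejection is exactly what frees \eqref{eq:WK} from any dependence on $M$. This raises a question. \emph{Can every rejection be accompanied by a state whose row is wrong, using a trajectory whose length still depends only on the reference? If so, at what cost?} We call this task \emph{localization}.

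\paragraph{Our contribution.}
We show that localization is always possible, and find its minimax sample complexity in terms of $d,\tmix,\pimin,\eps$ and the error probability $\delta$, up to logarithmic factors. When the mixing term dominates in \eqref{eq:WK}, the answer is
\begin{equation}\label{eq:Psi}
\tilde\Theta\left(\frac{\tmix}{\pimin}\,\Psi(d,\delta)\right),\qquad
\Psi(d,\delta)=\min_{\ell\in\mathbb N}\ d^{1/\ell}\delta^{(1-\ell)/2}
=\min\left\{d,\ \sqrt{\frac d\delta},\ \frac{d^{1/3}}{\delta},\ \dots\right\}.
\end{equation}
For fixed $\delta$, the factor $\Psi$ is of order $\exp\sqrt{2\ln d\,\ln(1/\delta)}$. Thus localization is harder than testing by more than every power of $\ln d$, and by less than every power of $d$. Moreover, lowering the error probability from $1/3$ to $1/4$ again costs more than every power of $\ln d$.

We also prove an instance-specific bound, in which the mixing term is replaced by $d$ times the maximal hitting time of $\Mb$. The random walk on a path shows that this factor of $d$ is needed, even for $\delta=1/3$.

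\section{Related work}

Identity testing from one trajectory was introduced by \citet{DDG} for symmetric chains and a spectral notion of distance. \citet{CB} and \citet{FW} developed that model further. We work in the model of \citet{WK}, which is the closest to this paper. In the same model, \citet{CDL} bounded the sample complexity by the time needed to visit every state a prescribed number of times. Up to logarithms, this replaces $\tmix/\pimin$ in \eqref{eq:WK} by the cover time of $\Mb$. Sequential tests were studied by \citet{FJS} and \citet{Sethi}.

All of these procedures return a binary verdict. The row-by-row testers do name a wrong row if every state is visited often enough, but the time that this takes depends on $M$ and may be infinite. We know of no earlier bound for localization in terms of the reference alone, and of no lower bound separating it from testing.

With independent samples, finding some non-null hypothesis among many is a familiar task; see \citet{JJ}, and \citet{KJ}, who distinguish between finding a good arm of a bandit and verifying it. A similar distinction appears here, since our procedure sometimes names a state against which it has no individual evidence. The new difficulty is that the wrong rows decide how often the other rows are sampled.

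Our proofs borrow several tools. We test rows with the tester of \citet{VV} and perturb them as in \citet{Paninski}. Lemma~\ref{lem:bulk} uses the Poisson equation to pass from row-wise divergences to visit counts, as does \citet[Proposition~4.3]{Sethi}, together with a total variance argument of the kind used by \citet{AMK}. The iteration over level sets is modeled on that of \citet{DG}.

\section{Definitions and notation}

Let $[d]=\{1,\dots,d\}$ with $d\ge2$, and $\mathbb N=\{1,2,\dots\}$. The distance between two transition matrices is
\[
\TV{M-\Mb}=\max_{x\in[d]}\ \frac12\sum_{y\in[d]}|M(x,y)-\Mb(x,y)|.
\]
The reference $\Mb$ is ergodic, with stationary distribution $\pi$ and $\pimin=\min_x\pi(x)$. Its mixing time $\tmix$ is the least $t\ge1$ such that every row of $\Mb^t$ is within $1/4$ of $\pi$ in total variation. Its hitting time $\thit$ is the largest expected time to reach one state from another. For $t\in\mathbb N$ and $0<p\le1/d$, we let $\mathcal M(d,t,p)$ be the class of ergodic $d$-state chains with $\tmix\le t$ and $\pimin\ge p$.

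A trajectory of length $m$ is a sequence $X_0,\dots,X_m$ drawn from $M$. We often generate it as follows \citep{Billingsley,DDG}: each state $x$ has its own infinite iid \emph{stack} of samples from $M(x,\cdot)$, and each departure from $x$ uses the next entry of that stack.

\begin{definition}
A state $x$ is \emph{intact} if $M(x,\cdot)=\Mb(x,\cdot)$, and \emph{faulty} otherwise. Consider a possibly randomized rule that knows $\Mb$, reads a trajectory, and outputs either a state or \textsc{Accept}. The rule \emph{errs} if it outputs an intact state, or if it accepts although $\TV{M-\Mb}>\eps$. It is an $(\eps,\delta)$-\emph{localizer} if it errs with probability at most $\delta$ for every transition matrix $M$ and every initial distribution. We write $\mloc(\Mb,\eps,\delta)$ for the least trajectory length for which such a rule exists.
\end{definition}

A localizer is in particular an identity tester. The state that it names need not be $\eps$-far from the reference; Section~\ref{sec:comparison} shows that this cannot be required.

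For a vector $P\ge0$, put $\|P\|_{2/3}=(\sum_yP(y)^{2/3})^{3/2}$. For a function $\phi$, put $\osc\phi=\max\phi-\min\phi$. The letters $c,C,d_0$ denote positive universal constants. A tilde on $O$ or $\Theta$ hides logarithmic factors, which in our results are powers of $\ln(d/\delta)$. Throughout,
\[
J=\log_2d,\qquad \gamma=\frac1{30J}.
\]

\section{Formal results}

Given $d,t,\eps,\delta$, define for $k\in[d]$
\begin{align}
n(k)&=\frac1{\eps^2}\left(\sqrt k+\sqrt d\,\min\{1,k/t\}\,\one\{k\ge\eps t\}\right),\notag\\
N(k)&=\min_{\ell\in\mathbb N}\ \max\left\{n(k)\,\delta^{1-\ell},\ \ t\,(d/k)^{1/\ell}\,\delta^{(1-\ell)/2}\right\},\label{eq:N}
\end{align}
and let $\Ns=\max_{k\in[d]}N(k)$. Informally, $k$ is the size of the region in which an $\eps$-far row is hidden, and $n(k)$ is the number of samples needed to test such a row. Corollary~\ref{cor} gives simpler forms in two regimes.

\begin{theorem}[Upper bound]\label{thm:ub}
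For all $0<\eps<1$, $0<\delta\le1/3$ and $\Mb\in\mathcal M(d,t,p)$,
\[
\mloc(\Mb,\eps,\delta)\le C\,\frac{\Ns}{p}\,\ln^2d\,\ln\frac d\delta .
\]
\end{theorem}

\begin{theorem}[Instance-specific upper bound]\label{thm:inst}
For all $0<\eps<1$, $0<\delta\le1/3$ and every ergodic $\Mb$,
\[
\mloc(\Mb,\eps,\delta)\le C\max\left\{d\,\thit,\ \max_{x\in[d]}\frac{\|\Mb(x,\cdot)\|_{2/3}}{\pi(x)\,\eps^2}\right\}\ln\frac d\delta .
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lb}
Let $d\ge d_0$, $t\ge80\log_2d$, $0<p\le1/d$, $0<\eps\le1/8$ and $0<\delta\le1/3$. Some $\Mb\in\mathcal M(d,t,p)$ has
\[
\mloc(\Mb,\eps,\delta)\ge\frac{c\,\Ns}{p\,\ln^{10}d}.
\]
If $t\ge\sqrt d/\eps^2$, then $\Mb$ can be taken reversible, and symmetric when also $p=1/d$.
\end{theorem}

\begin{corollary}\label{cor}
In the range of Theorem~\ref{thm:lb}, the supremum of $\mloc(\Mb,\eps,\delta)$ over $\mathcal M(d,t,p)$ is $\tilde\Theta(\Ns/p)$. In particular, it is
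\begin{enumerate}
\item[(i)] $\tilde\Theta\big(t\,\Psi(d,\delta)/p\big)$ if $t\ge\sqrt d/\eps^2$;
\item[(ii)] $\tilde\Theta\big(\max\{\sqrt d/\eps^2,\ d\,t\}/p\big)$ if $\delta\le1/d$.
\end{enumerate}
The function $\Psi$ of \eqref{eq:Psi} satisfies $\sqrt\delta\le\Psi(d,\delta)\,e^{-\sqrt{2\ln d\,\ln(1/\delta)}}\le1$.
\end{corollary}

\begin{remark}
The confidence of a tester can be raised at logarithmic cost. Part (i) shows that this is false for localizers. A majority vote is of no use, because different runs may name different faulty states.
\end{remark}

\begin{theorem}[Lower bound for the path]\label{thm:path}
Let $\Mb(x,y)=1/4$ for $x,y\in[d]$ with $|x-y|=1$, and put the remaining mass on the diagonal. For $d\ge d_0$ and $\eps\le1/8$,
\[
\mloc(\Mb,\eps,1/3)\ge d^3/\ln^5d .
\]
\end{theorem}

\begin{remark}
This chain has hitting and cover times of order $d^2$. For constant $\eps$ it can therefore be tested in $\tilde O(d^2)$ steps \citep{CDL}, whereas localization takes $\tilde\Theta(d^3)$ steps by Theorems~\ref{thm:inst} and~\ref{thm:path}. The latter is the order of the term $\tmix/\pimin$ in \eqref{eq:WK}.
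\end{remark}

\begin{remark}
Both lower bounds hold even when the rule knows the initial distribution and is promised that $\TV{M-\Mb}>\eps$, so that nothing is left to test.
\end{remark}

\section{Overview of techniques}

\subsection{Upper bounds}

\paragraph{Individual and collective evidence.}
Suppose that a state has too few visits. There are two ways to find a cause. A single row may deviate significantly from the reference. Alternatively, a group of transitions spread over many rows may occur at less than $\delta$ times its expected frequency. In that case all but about a $\delta$ fraction of these rows, suitably weighted, must be faulty, and we may name one at random.

We cannot search the data for such deviations, because a sparsely sampled row deviates in some direction even when it is intact. However, the count matrices that give too few visits to a fixed state form a convex set. The minimax theorem then lets us choose the directions before seeing the data.

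\paragraph{Level sets.}
It remains to show that if neither kind of evidence exists, then every state is visited often. Let $u(x)$ be the number of visits to $x$ divided by $\pi(x)$. States with $u$ below $a$ must be missing incoming transitions. Rows with $u$ above $a/\delta$ cannot account for these without giving collective evidence, and each other row can account for only a few without giving individual evidence. This yields, roughly,
\[
\#\{u<a\}\lesssim\frac{\tmix}{a\,\pimin}\,\#\{u<a/\delta\}.
\]
Iterating this inequality $\ell$ times gives the $\ell$th term in \eqref{eq:Psi}.

\subsection{Lower bounds}

We choose $M$ at random so that, given the trajectory, every state is still intact with probability more than $\delta$. The reference consists of layers of rapidly decreasing size. In each layer, all but about a $\delta$ fraction of the states lose their transitions to the next layer. These transitions are so rare that their absence from any one row goes unnoticed. After $r$ layers the visit counts have dropped by a factor $\delta^r$, and an $\eps$-far row can be hidden in the last layer. The layer sizes are those that make the inequality above tight.

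\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:ub}}

\subsubsection{The localization procedure}

Set
\[
\rho=(1-\gamma)^2\delta,\qquad \theta=1-3\gamma,\qquad L=\ln\frac{3d^2}{\gamma\delta}.
\]
A \emph{flow of length $m$} is a nonnegative $d\times d$ matrix $F$ with
\[
\sum_{x,y}F(x,y)=m,\qquad \sum_x\Big|\sum_yF(x,y)-\sum_yF(y,x)\Big|\le2 .
\]
The transition counts of a trajectory form a flow. We write $F(x)=\sum_yF(x,y)$, $F(S)=\sum_{x\in S}F(x)$ and $\Fb(x,y)=F(x)\Mb(x,y)$. For $g\in[-1,1]^{d\times d}$ and $\lambda\in[0,1]^{d\times d}$, define the scores
\begin{align*}
s_x(F,g)&=\sum_y\Big[g(x,y)\big(F(x,y)-\Fb(x,y)\big)-g(x,y)^2\,\Fb(x,y)\Big],\qquad x\in[d],\\
s_0(F,\lambda)&=\gamma\sum_{x,y}\lambda(x,y)\big(\rho\,\Fb(x,y)-F(x,y)\big).
\end{align*}
They are linear in $F$ and concave in $g$ and $\lambda$. Call $F$ \emph{plausible} if all $d+1$ scores are at most $L$ for all $g$ and $\lambda$.

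For each state $z$, fix an iid tester that uses $n_z$ samples to distinguish $\Mb(z,\cdot)$ from every distribution at total variation distance more than $\eps$, with error probability at most $e^{-L}$.

\begin{proposition}\label{prop:reduction}
If every plausible flow of length $m$ has $F(z)>n_z$ for all $z$, then $\mloc(\Mb,\eps,\delta)\le m$.
\end{proposition}

\begin{proof}
Fix $z$, and let $\mathcal C_z$ be the polytope of flows of length $m$ with $F(z)\le n_z$. At each point of $\mathcal C_z$, one of the linear functions $s_x(\cdot,g)$, $s_0(\cdot,\lambda)$ exceeds $L$. By compactness, finitely many of them suffice. By the minimax theorem, some convex combination of these exceeds $L$ on all of $\mathcal C_z$. Group its terms by their index in $\{0,\dots,d\}$ and average the parameters within each group. By concavity this can only increase the combination. Since $s_x$ involves only row $x$ of $g$, we obtain matrices $g^z,\lambda^z$ with
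\begin{equation}\label{eq:cert}
\max\big\{s_0(F,\lambda^z),\,s_1(F,g^z),\dots,s_d(F,g^z)\big\}>L\qquad\text{for all }F\in\mathcal C_z .
\end{equation}
These matrices do not depend on the data. Given the observed transition counts $F$, the localizer proceeds as follows.
\begin{enumerate}
\item If $F(z)>n_z$ for all $z$, run the tester of each state $z$ on the first $n_z$ transitions out of $z$. Output a state whose tester rejects, or \textsc{Accept} if there is none.
\item Otherwise, take the first $z$ with $F(z)\le n_z$. If $s_x(F,g^z)>L$ for some $x\in[d]$, output such an $x$.
\item Otherwise, output $x$ with probability proportional to $w^z(x)=\sum_y\lambda^z(x,y)\Fb(x,y)$.
\end{enumerate}

Let $I$ be the set of intact states, and let $F_i$ be the counts after $i$ steps. Since $e^v\le1+v+v^2$ for $|v|\le1$, and $\lambda^2\le\lambda$ entrywise, the processes
\[
\exp s_x(F_i,g^z)\quad(x\in I),\qquad
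\exp\Big(\gamma\sum_{x\in I}\sum_y\lambda^z(x,y)\big((1-\gamma)\Fb_i(x,y)-F_i(x,y)\big)\Big)
\]
are supermartingales started at $1$, for every $z$. Each exceeds $e^L$ at time $m$ with probability at most $e^{-L}$. Each iid tester, run on the first $n_z$ entries of its stack, also fails with probability at most $e^{-L}$. The union of these events has probability at most $(d^2+2d)e^{-L}\le\gamma\delta$.

Outside this union, Steps 1 and 2 do not err. If Step 3 is reached, then $s_0(F,\lambda^z)>L$ by \eqref{eq:cert}, and so
\[
(1-\gamma)\sum_{x\in I}w^z(x)\ \le\ \sum_{x,y}\lambda^z(x,y)F(x,y)+\frac L\gamma\ <\ \rho\sum_xw^z(x).
\]
Hence Step 3 is well defined, and it picks an intact state with probability at most $\rho/(1-\gamma)=(1-\gamma)\delta$. The total error probability is at most $\delta$.
\end{proof}

\subsubsection{Analysis of plausible flows}

We use the following iid tester, amplified by a majority vote.

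\begin{lemma}[\citealp{VV}]\label{lem:VV}
Let $P$ be a distribution on $[d]$. Obtain $P'$ from $P$ by deleting its smallest entries for as long as the deleted mass is at most $\eps/16$. Then identity to $P$ can be tested at distance $\eps$, with error probability $e^{-L}$, from $CL\max\{1,\|P'\|_{2/3}\}/\eps^2$ iid samples.
\end{lemma}

For each state $z$, put
\[
k_z=\min_{G\ni z}\ \max\big\{|G|,\ \lceil16\,t\,\Mb(z,G^c)\rceil\big\}\in[d].
\]
Let $G$ attain the minimum, and write $P=\Mb(z,\cdot)$ and $\beta=P(G^c)\le\min\{1,k_z/t\}$. If $\beta\le\eps/16$, then $P'$ has at most $k_z$ entries, so $\|P'\|_{2/3}\le\sqrt{k_z}$. Otherwise $k_z>\eps t$, and H\"older's inequality gives
\[
\|P\|_{2/3}\le\big(k_z^{1/3}+\beta^{2/3}d^{1/3}\big)^{3/2}\le\sqrt2\,\big(\sqrt{k_z}+\beta\sqrt d\big).
\]
In both cases we may take $n_z\le C_0L\,n(k_z)$, with $C_0$ universal.

Now let $m\ge C_1L\Ns/(\gamma^2p)$ for a large constant $C_1$. Let $F$ be a plausible flow of length $m$, and write
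\[
u(x)=F(x)/\pi(x),\qquad D(a)=\#\{x:u(x)<a\},\qquad W=\frac{305\,Lt}{\gamma^2p}.
\]
By Proposition~\ref{prop:reduction}, it suffices to show that $F(z)>n_z$ for every $z$.

\paragraph{Most of the stationary mass is well visited.}
Apply Lemma~\ref{lem:bulk} to $S=\{u<m/4\}$ with $T=2t$. This gives $m\pi(S)/4\le44\,dLt$. As $\Ns\ge t$ and $1/p\ge d$, we get $\pi(S)\le1/2$. From any state, the reference chain is therefore outside $S$ after $t$ steps with probability at least $1/4$. Its expected time to leave $S$ is thus at most $4t$.

\paragraph{One level.}
Let $0<a\le m/4$. Lemma~\ref{lem:level}, applied at level $a$ to the set $\{u<\theta a\}$ with $T\le4t$, gives
\begin{equation}\label{eq:step}
D(\theta a)\le\frac{56\,Lt}{\gamma^2pa}\,D(a/\rho)\le\frac Wa\,D(a/\rho).
\end{equation}
Suppose further that $u(z)<\theta^2a$, and put $G=\{u<\theta a\}$. Apply Lemma~\ref{lem:level} at level $\theta a$ to the set $\{z\}$. Here $T\le1/\Mb(z,G^c)$, and $\theta\ge0.9$, so
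\[
16\,t\,\Mb(z,G^c)\le\frac{249\,Lt}{\gamma^2pa}\,D(a/\rho).
\]
Since $k_z\le|G|+16\,t\,\Mb(z,G^c)$, adding the first inequality of \eqref{eq:step} shows that
\begin{equation}\label{eq:last}
u(z)<\theta^2a\quad\Longrightarrow\quad k_z\le\frac Wa\,D(a/\rho).
\end{equation}

\paragraph{Iteration.}
Suppose that $F(z)\le n_z$. Let $\ell$ be the least minimizer in \eqref{eq:N} for $k=k_z$. Then $\ell-1\le J$ by Lemma~\ref{lem:rate}. Put $a_j=(m/4)(\theta\rho)^j$. For $0\le j<\ell$,
\[
a_j\ge\frac m4(1-5\gamma J)\,\delta^j\ge\frac{m\delta^j}5 .
\]
Since $\Ns\ge n(k_z)\delta^{1-\ell}$, for large $C_1$ we have
\[
u(z)\le\frac{C_0L\,n(k_z)}p<\theta^2a_{\ell-1}.
\]
Apply \eqref{eq:last} at $a_{\ell-1}$, and then \eqref{eq:step} at $a_{\ell-2},\dots,a_0$. As $a_{j+1}/\rho=\theta a_j$ and $D\le d$, we obtain
\[
k_z\le d\prod_{j<\ell}\frac W{a_j}\le d\left(\frac{5W}{m\,\delta^{(\ell-1)/2}}\right)^{\ell}.
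\]
But $\Ns\ge t(d/k_z)^{1/\ell}\delta^{(1-\ell)/2}$, so the right side is less than $k_z$ once $C_1>1525$. This contradiction proves the theorem, because $L/\gamma^2=O(\ln^2d\,\ln(d/\delta))$. \qed

\subsection{Proof of Theorem~\ref{thm:inst}}

By Lemma~\ref{lem:VV}, we may take $n_z\le CL\|\Mb(z,\cdot)\|_{2/3}/\eps^2$. Lemma~\ref{lem:bulk} with $S=\{z\}$ shows that every plausible flow of length $m$ satisfies
\[
F(z)\ge\pi(z)\,\big(m/2-22\,dL\,\thit\big).
\]
For $m$ of the stated order this exceeds $n_z$, and Proposition~\ref{prop:reduction} applies. \qed

\subsection{Proof of Theorem~\ref{thm:lb}}

Throughout this proof $d$ is large, and $\eta=20J/t\le1/4$.

\subsubsection{The reference chain}

Take an integer $r\ge1$, an even integer $K\ge2$, and integers $R_0,\dots,R_{r-1}\ge J^3$. Put $K_j=K\prod_{i=j}^{r-1}R_i$ for $0\le j\le r$. We require $K_0\le d$, which implies $r\le J$.

Partition $[d]$ into layers $V_0,\dots,V_r$. From $V_j$, the chain moves \emph{up} with probability $\eta_j$, moves \emph{down} to $V_{j+1}$ with probability $q_j$, and otherwise stays in $V_j$. It always lands uniformly in the chosen layer. For $0<j<r$, we let $|V_j|=K_j$ and $\eta_j=\eta$, and an upward move leads to $V_{j-1}$. The last layer takes one of two forms.
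\begin{itemize}
\item \emph{Wide:} $|V_r|=K$ and $\eta_r=\eta$, and an upward move leads to $V_{r-1}$.
\item \emph{Narrow:} $|V_r|=2$ and $\eta_r=\min\{1,K\eta/2\}$, and an upward move leads to $V_0$.
\end{itemize}
The remaining states form $V_0$, and $\eta_0=q_r=0$. At most $2K_1\le d/8$ states lie outside $V_0$.

Let $\pi$ equal $p$ outside $V_0$ and be constant on $V_0$. Then $\pimin=p$ and $\pi(V_0)\ge7/8$. For $1\le j\le r$, put $h_j=\pi(V_j)\eta_j\le p\eta K_j$. Put $f_j=h_j+h_r$ if the last layer is narrow and $j<r$, and $f_j=h_j$ otherwise. Finally, set $q_j=f_{j+1}/\pi(V_j)$ for $j<r$. Then
\begin{equation}\label{eq:ladder}
f_j\le2p\eta K_j,\qquad q_j\le\frac{3\eta}{R_j}\le\frac\eta2,\qquad \prod_{j=1}^r\frac{f_j}{h_j}\le\prod_{j=1}^{r-1}(1+2^{j-r})\le e .
\end{equation}
Under $\pi$, the mass entering each layer equals the mass leaving it, so $\pi$ is stationary. The chain is ergodic. In the wide case it is reversible, and hence symmetric if $p=1/d$.

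Outside $V_0$, the layer index has drift at most $-\eta/2$. The first time $\tau\ge1$ at which the chain is in $V_0$ therefore has mean at most $1+2r/\eta\le t/8$. Given $\tau$, the state $X_\tau$ is uniform on $V_0$, and this distribution is within $1/8$ of $\pi$. So the law of $X_t$ is within $\PP(\tau>t)+1/8\le1/4$ of $\pi$. Thus $\Mb\in\mathcal M(d,t,p)$.

\subsubsection{The unknown chain}

We draw $M$ from a prior with parameter $\omega\in(0,1]$. Independently, each state outside $V_r$ is intact with probability $\omega$. Otherwise its downward move is replaced by a move within its own layer.

Fix two states $z_1,z_2\in V_r$. Let $Z=V_r$ in the wide case, and let $Z$ be a largest subset of $V_0$ of even size in the narrow case. The reference rows of $z_1$ and $z_2$ are constant on $Z$; let $b$ be the mass that each gives to $Z$. Then $b\ge3/4$ in the wide case and $b\ge\eta_r/2$ in the narrow case. We require $b\ge3\eps$.

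Split $Z$ into pairs, and choose one of $z_1,z_2$ uniformly. In its row, multiply the two entries of each pair by $1+3\eps/b$ and $1-3\eps/b$, in a random order chosen independently for each pair. All other states of $V_r$ are intact. We always have $\TV{M-\Mb}\ge3\eps/2$, so accepting is always an error. The initial state is uniform on $V_0$.

\begin{proposition}\label{prop:ladder}
Suppose that
\begin{enumerate}
\item[(A)] either $\omega=1$, or $\omega=(1+10\gamma)\delta$ and $mp\,\omega^j\le tR_j/J^5$ for all $j<r$;
\item[(B)] $mp\,\omega^r\le J^{-3}\max\big\{t/K,\ b\sqrt{|Z|}/\eps^2\big\}$.
\end{enumerate}
Then under this prior, every rule that reads a trajectory of length $m$ errs with probability more than $\delta$.
\end{proposition}

\begin{proof}
Let $F$ be the transition counts. Generate each step by choosing first the layer and then the state. Given the past and the layer $V_j$, the state is uniform if $0<j<r$. For $j\in\{0,r\}$, each state has conditional probability at most $2/|V_j|$.

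\emph{Visits to layers.} Fix $M$. Let $\omega_j$ be the fraction of intact states in $V_j$, and put $y_j=\E_MF(V_j)/\pi(V_j)$. Let $Y_j$ be the number of downward moves into $V_j$. It is at least the number of upward moves out of $V_j$. Therefore
\[
h_{j+1}\,y_{j+1}\le\E_MY_{j+1}\le 2^{\one\{j=0\}}f_{j+1}\,\omega_j\,y_j\qquad(j<r).
\]
We have $y_0\le8m/7$, and $\omega_0,\dots,\omega_{r-1}$ are independent with mean $\omega$. Iterating, using \eqref{eq:ladder}, and averaging over $M$ gives
\begin{equation}\label{eq:visits}
\E F(V_j)\le7m\,\pi(V_j)\,\omega^j\quad(j\le r),\qquad \E Y_r\le7mp\eta K\omega^r .
\end{equation}

The likelihood of a trajectory is a product over rows. Hence, under the posterior, the rows outside $V_r$ and the pair of rows $(z_1,z_2)$ remain independent. We treat them separately.

\emph{States outside $V_r$.} If $\omega=1$, these are all intact. Otherwise put $m_j=7Jm\,\pi(V_j)\omega^j/\gamma$. By \eqref{eq:visits} and Markov's inequality, $F(V_j)\le m_j$ for all $j<r$, except with probability $\gamma$. Among the first $\lfloor m_j\rfloor$ visits to $V_j$, the number at a given state is dominated by a binomial variable of mean at most $2m_j/|V_j|$. A binomial variable exceeds twice its mean by more than $v$ with probability at most $e^{-v}$. So, except with total probability $2\gamma$, every $x\in V_j$ with $j<r$ satisfies
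\[
q_jF(x)\le\frac{4q_jm_j}{|V_j|}+q_j\ln\frac d\gamma
\le\frac{112\,J\eta\,mp\,\omega^j}{\gamma R_j}+\frac{3\eta}{R_j}\ln\frac d\gamma
\le\frac C{J^2}\le\gamma .
\]
Here we used \eqref{eq:ladder}, $|V_j|\ge K_j/2$ and (A). Each transition out of $x$ multiplies the odds that $x$ is intact by at least $1-2q_j$. On the event above, the posterior probability that $x$ is intact is thus at least $(1-2\gamma)\omega$.

\emph{The states $z_1,z_2$.} Let $\Lambda_i(n)$ be the likelihood ratio of the first $n$ entries in the stack of $z_i$, for the randomly perturbed row against the reference row. We claim that $\Lambda_i(F(z_i))\in[0.9,1.1]$ for $i=1,2$, except with probability $2\gamma$. In that event each of $z_1,z_2$ is intact with posterior probability at least $0.45$.

If the maximum in (B) is $t/K$, then $\E Y_r\le140/J^2\le\gamma$. When $Y_r=0$ both ratios equal $1$, and the claim follows.

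Otherwise put $\nu=b\sqrt{|Z|}/(\eps^2J^{3/2})$. By \eqref{eq:visits} and (B),
\[
\E[F(z_1)+F(z_2)]\le28\,mp\,\omega^r\le28\,\nu J^{-3/2}.
\]
So both counts are at most $\nu$, except with probability $\gamma$. Under the reference row, $\Lambda_i$ is a martingale of mean $1$. With independent uniform signs $\sigma_l$, the computation of \citet{Paninski} gives, for $n\le\nu$,
\[
\E_{\Mb}\,\Lambda_i(n)^2=\E\Big(1+\frac{18\eps^2}{b|Z|}\sum_{l=1}^{|Z|/2}\sigma_l\Big)^{n}
\le\exp\frac{81\,n^2\eps^4}{b^2|Z|}\le e^{81/J^3}.
\]
By Kolmogorov's maximal inequality, the event $\max_{n\le\nu}|\Lambda_i(n)-1|>0.1$ has probability $O(J^{-3})$ under the reference row. By Cauchy--Schwarz, it has probability $O(J^{-3/2})$ under the randomly perturbed row. Both are at most $\gamma/2$, which proves the claim.

\emph{Conclusion.} With probability at least $1-4\gamma$, every state is intact with posterior probability at least $\min\{(1-2\gamma)\omega,\,0.45\}$. Since $\gamma\le1/30$ and $\delta\le1/3$, every rule errs with probability at least
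\[
(1-4\gamma)\min\{(1-2\gamma)(1+10\gamma)\delta,\ 0.45\}>\delta. \qedhere
\]
\end{proof}

\subsubsection{Choice of parameters}

Fix $k\in[d]$ and let $m\le N(k)/(pJ^{10})$. We choose a reference chain and a prior, not depending on $m$, that satisfy (A) and (B). Put $A=N(k)/t$ and $B=\max\{1,n(k)/t\}$.

\paragraph{The case $A>J^4B$.}
Let $r\ge1$ be least with $A\delta^r\le J^4B$. Then $A>B\delta^{1-r}$. Taking $\ell=r$ in \eqref{eq:N} therefore gives $A\le(d/k)^{1/r}\delta^{(1-r)/2}$, that is,
\[
k\prod_{j<r}A\delta^j\le d .
\]
Put $R_j=\lfloor A\delta^j/2\rfloor\ge J^3$. Every even $K\le2k$ then has $K_0\le d$. Take $\omega=(1+10\gamma)\delta$, so that $\omega^j\le2\delta^j$ for $j\le r\le J$. We get
\[
mp\,\omega^j\le\frac{8tR_j}{J^{10}}\quad(j<r),\qquad mp\,\omega^r\le\frac{2\max\{t,n(k)\}}{J^6}.
\]
The first bound gives (A). The second gives (B) with the following choice of last layer.
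\begin{itemize}
\item If $n(k)\le t$, take it wide with $K=2$.
\item If $t<n(k)\le2\sqrt k/\eps^2$, take it wide with $K=2\lceil k/2\rceil$. Then $b\sqrt{|Z|}/\eps^2\ge3n(k)/8$.
\item Otherwise $k\ge\eps t$, and the second term of $n(k)$ is the larger one. Take the layer narrow with $K=2\lceil k/2\rceil$. Then $b\ge\frac12\min\{1,10Jk/t\}\ge3\eps$ and $|Z|\ge d/2$, so $b\sqrt{|Z|}/\eps^2\ge n(k)/6$.
\end{itemize}

\paragraph{The case $A\le J^4B$.}
Now $mp\le J^{-6}\max\{t,2\sqrt d/\eps^2\}$. Take $r=1$, $\omega=1$, $R_0=\lceil J^3\rceil$ and a wide last layer. If $t\ge2\sqrt d/\eps^2$, take $K=2$. Otherwise let $K$ be the largest even integer not exceeding $d/R_0$, so that $\sqrt K\ge\sqrt d/J^2$. Either way, (A) and (B) hold.

\medskip
Proposition~\ref{prop:ladder} now gives $\mloc>N(k)/(pJ^{10})$, and we maximize over $k$. If $t\ge\sqrt d/\eps^2$, we take $k=1$ instead. Then $k<\eps t$, so the last layer is wide and $\Mb$ is reversible. Moreover, $N(1)\ge\Ns/2$ by \eqref{eq:slow} below. \qed

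\subsection{Proof of Corollary~\ref{cor}}

The first statement combines Theorems~\ref{thm:ub} and~\ref{thm:lb}. We always have $N(1)\ge t\Psi$, $N(d)\ge\sqrt d/\eps^2$ and $n(k)\le2\sqrt d/\eps^2$.

Let $\ell$ be the least minimizer in \eqref{eq:Psi}. Lemma~\ref{lem:rate} gives $\Psi\ge\delta^{1-\ell}$. If $t\ge\sqrt d/\eps^2$, then using this $\ell$ in \eqref{eq:N} yields
\begin{equation}\label{eq:slow}
t\Psi\le N(1)\le\Ns\le2t\Psi,
\end{equation}
which proves (i). If $\delta\le1/d$, then $\Psi=d$, while $\ell=1$ gives $\Ns\le\max\{2\sqrt d/\eps^2,dt\}$. This proves (ii).

Finally, $\ln\Psi=\min_\ell\{\ell^{-1}\ln d+\frac{\ell-1}2\ln(1/\delta)\}$. The lower estimate of $\Psi$ is the inequality of arithmetic and geometric means. The upper estimate follows by taking $\ell=\lceil\sqrt{2\ln d/\ln(1/\delta)}\,\rceil$. \qed

\subsection{Proof of Theorem~\ref{thm:path}}

Let $m\le d^3/\ln^5d$ and $\kappa=8\ln d/d$. Tilt each state $x\in\{2,\dots,d-2\}$ independently with probability $1/2$, by setting
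\[
M(x,x-1)=(1+\kappa)/4,\qquad M(x,x+1)=(1-\kappa)/4 .
\]
Make one of the states $d-1,d$, chosen uniformly, absorbing. Then $\TV{M-\Mb}\ge1/4>\eps$. Start the chain at $1$. Each of the following three statements holds with probability $1-o(1)$ as $d\to\infty$.

\emph{The chain does not reach $d-1$.} With probability $1-o(1)$, at least $d/4$ states are tilted. By the gambler's ruin formula, an excursion from $1$ then reaches $d-1$ with probability at most $((1-\kappa)/(1+\kappa))^{d/4}\le d^{-4}$. There are at most $m$ excursions.

\emph{Every $x\in\{2,\dots,d-2\}$ is visited at most $\nu=Cd^2/\ln^4d$ times.} Until $d-1$ is reached, the process $(X_i-x)_+$ has drift at least $1/8$ at $x$ and at least $-\kappa/2$ elsewhere. It takes values in $[0,d]$. Azuma's inequality and a union bound give, for all such $x$,
\[
F(x)/8\le d+m\kappa/2+O(\sqrt{m\ln d})=O(d^2/\ln^4d).
\]

\emph{No row is informative.} The log-likelihood ratio of one stack entry, for a tilted against an intact row, has size $O(\kappa)$. Under either row its mean is $O(\kappa^2)$. Apply the maximal form of Hoeffding's inequality and a union bound over rows. All sums of the first $n\le\nu$ such terms then have absolute value
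\[
O(\nu\kappa^2+\kappa\sqrt{\nu\ln d})=o(1).
\]

When all three statements hold, every state is intact with posterior probability at least $1/2-o(1)$. So every rule errs with probability at least $1/2-o(1)>1/3$. \qed

\section{Auxiliary lemmas}

In the first three lemmas, $F$ is a plausible flow of length $m$ and $u(x)=F(x)/\pi(x)$. For $\phi:[d]\to\mathbb R$, we write $v_\phi=\Mb(\phi^2)-(\Mb\phi)^2$.

\begin{lemma}\label{lem:basic}
For every state $x$, every function $\phi$ and every $\alpha>0$,
\begin{align}
&\sum_y\Big(\sqrt{F(x,y)}-\sqrt{\Fb(x,y)}\Big)^2\le4L,\qquad
\sum_{x',y}\big(\rho\Fb(x',y)-F(x',y)\big)_+\le L/\gamma,\label{eq:plaus}\\
&\Big|\sum_y(F-\Fb)(x,y)\,\phi(y)\Big|\le\alpha F(x)v_\phi(x)+4L\,(\alpha^{-1}+\osc\phi),\label{eq:row}\\
&\Big|\sum_{x',y}F(x',y)\big(\phi(x')-\phi(y)\big)\Big|\le\osc\phi .\label{eq:bal}
\end{align}
\end{lemma}

\begin{proof}
Take $g=(F-\Fb)/(2F+2\Fb)$ entrywise, with $0/0=0$. Each term of $s_x$ is then at least
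\[
\frac{(F-\Fb)^2}{4(F+\Fb)}\ge\frac14\Big(\sqrt F-\sqrt{\Fb}\Big)^2 .
\]
Together with the choice $\lambda=\one\{\rho\Fb>F\}$, this gives \eqref{eq:plaus}.

The rows of $F-\Fb$ sum to zero, so in \eqref{eq:row} we may replace $\phi(y)$ by $\phi(y)-\Mb\phi(x)$. Write
\[
F-\Fb=2\sqrt{\Fb}\,\Big(\sqrt F-\sqrt{\Fb}\Big)+\Big(\sqrt F-\sqrt{\Fb}\Big)^2 .
\]
By Cauchy--Schwarz, the left side of \eqref{eq:row} is at most $2\sqrt{4LF(x)v_\phi(x)}+4L\osc\phi$, which is at most the right side.

Finally, the differences between the row and column sums of $F$ add up to zero and have $\ell_1$ norm at most $2$. This gives \eqref{eq:bal}.
\end{proof}

\begin{lemma}\label{lem:bulk}
Let $S\subseteq[d]$. Suppose that $\phi-\Mb\phi=\one_S-\pi(S)$ has a solution with $\osc\phi\le T$, where $T>0$. Then
\[
F(S)\ge m\pi(S)/2-22\,dLT .
\]
One may take $T=2t$ for any integer $t\ge\tmix$. For $S=\{z\}$, one may take $T=\pi(z)\thit$.
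\end{lemma}

\begin{proof}
For every function $\psi$ and every $\alpha>0$, \eqref{eq:row} and \eqref{eq:bal} give
\begin{equation}\label{eq:drift}
\Big|\sum_xF(x)(\psi-\Mb\psi)(x)\Big|\le\alpha\sum_xF(x)v_\psi(x)+4dL\,(\alpha^{-1}+2\osc\psi).
\end{equation}
Shift $\phi$ so that $0\le\phi\le T$, and put $\mathcal V=\sum_xF(x)v_\phi(x)$. We have $v_{\phi^2}\le4T^2v_\phi$ and
\[
v_\phi=\Mb(\phi^2)-\phi^2+(\phi-\Mb\phi)(\phi+\Mb\phi)\le\Mb(\phi^2)-\phi^2+2T\one_S .
\]
So \eqref{eq:drift} with $\psi=\phi^2$ and $\alpha=1/(8T^2)$ gives $\mathcal V\le\mathcal V/2+40\,dLT^2+2TF(S)$. That is,
\[
\mathcal V\le4TF(S)+80\,dLT^2 .
\]
Next, \eqref{eq:drift} with $\psi=\phi$ and $\alpha=1/(4T)$ gives
\[
m\pi(S)-F(S)\le\frac{\mathcal V}{4T}+24\,dLT\le F(S)+44\,dLT,
\]
which is the claimed bound.

The solution $\phi=\sum_{i\ge0}(\Mb^i\one_S-\pi(S))$ has $\osc\phi\le2t$. Indeed, the largest total variation distance between two rows of $\Mb^i$ is submultiplicative in $i$ and is at most $1/2$ at $i=t$ \citep[Chapter~4]{LPW}. For $S=\{z\}$, a solution is $-\pi(z)$ times the expected hitting time of $z$.
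\end{proof}

\begin{lemma}[Level sets]\label{lem:level}
Let $a>0$, and suppose that $G=\{u<a\}$ is not all of $[d]$. Let $S\subseteq\{u<\theta a\}$. Let $\phi(x)$ be the expected number of visits that the reference chain, started at $x$, makes to $S$ before it is first outside $G$. Put $T=\max\phi$. Then
\[
a\,\pi(S)\le\frac{14\,LT}{\gamma^2}\ \#\{u<a/\rho\}.
\]
\end{lemma}

\begin{proof}
We may assume that $S\ne\emptyset$, so that $D=\#\{u<a/\rho\}\ge1$. We have $\phi=0$ outside $G$ and $\phi-\Mb\phi=\one_S$ on $G$. Put $Q(x,y)=\pi(x)\Mb(x,y)$. Stationarity of $\pi$, applied to $\phi$ and to $\phi^2$, gives
\begin{equation}\label{eq:ref}
\sum_{x\notin G}\sum_yQ(x,y)\phi(y)=\pi(S),\qquad
\sum_{x\in G}\pi(x)v_\phi(x)\le\sum_{x\in G}\pi(x)\big(\phi^2-(\Mb\phi)^2\big)(x)\le2T\pi(S).
\end{equation}
Since $F(S)=\sum_xF(x)\phi(x)-\sum_{x\in G}\sum_y\Fb(x,y)\phi(y)$, inequality \eqref{eq:bal} gives
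\begin{equation}\label{eq:split}
F(S)\ge-T+\sum_{x\in G}\sum_y(F-\Fb)(x,y)\phi(y)+\sum_{x\notin G}\sum_yF(x,y)\phi(y).
\end{equation}

For the first sum, use \eqref{eq:row} with $\alpha=\gamma/(2T)$, the bound $F(x)\le a\pi(x)$ on $G$, and \eqref{eq:ref}. The sum is at least
\[
-\gamma a\pi(S)-12\,|G|\,LT/\gamma .
\]
By \eqref{eq:ref}, the second sum is at least
\[
(1-\gamma)a\pi(S)-T\sum_{x\notin G}\sum_y\big((1-\gamma)aQ(x,y)-F(x,y)\big)_+ .
\]
We split the last double sum according to $u(x)$. If $u(x)\ge a/\rho$, then $aQ\le\rho\Fb$ in row $x$. By \eqref{eq:plaus}, these rows contribute at most $L/\gamma$ in total. The other $D-|G|$ rows have $aQ\le\Fb$. Entrywise,
\[
\Fb-F\le2\sqrt{\Fb}\,\Big(\sqrt{\Fb}-\sqrt F\Big)\le\gamma\Fb+\gamma^{-1}\Big(\sqrt{\Fb}-\sqrt F\Big)^2 ,
\]
so by \eqref{eq:plaus} each of them contributes at most $4L/\gamma$. Substituting in \eqref{eq:split}, we get
\[
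(1-3\gamma)a\pi(S)\ge F(S)\ge(1-2\gamma)a\pi(S)-14\,DLT/\gamma .
\]
Rearranging proves the lemma.
\end{proof}

\begin{lemma}\label{lem:rate}
Let $n\ge0$, $t>0$, $x\ge1$ and $0<\delta\le1/2$. Let $\ell\in\mathbb N$ be the least minimizer of $\max\{n\delta^{1-\ell},\,tx^{1/\ell}\delta^{(1-\ell)/2}\}$. Then $\ell-1\le\log_2x$ and $x^{1/\ell}\delta^{(1-\ell)/2}\ge\delta^{1-\ell}$.
\end{lemma}

\begin{proof}
Both claims follow from $\delta^{-\ell(\ell-1)/2}\le x$, which is trivial for $\ell=1$. The first term of the maximum is nondecreasing in $\ell$. So if $\ell\ge2$, the second term is smaller at $\ell$ than at $\ell-1$. This rearranges to the required inequality.
\end{proof}

\section{Computational complexity}

The matrices $g^z,\lambda^z$ depend only on $\Mb,\eps,\delta$ and $m$. For each $z$, they come from minimizing a convex function, the largest score, over the polytope $\mathcal C_z$ in $d^2$ variables. This is done once, before any data are seen; we do not analyze its bit complexity. Given these matrices, the localizer uses $O(m+d^2)$ arithmetic operations in addition to the iid testers.

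\section{Comparison with existing work}\label{sec:comparison}

Suppose that $M$, like $\Mb$, is promised to lie in $\mathcal M(d,t,p)$. Then a trajectory of length \eqref{eq:WK} visits every state often enough, and the row-by-row tests of \citet{WK} already name a faulty state. The gap between \eqref{eq:WK} and Theorem~\ref{thm:lb} is therefore the cost of assuming nothing about $M$. Their theorem shows that testing does not pay this cost.

One might also ask for a row that attains the distance in $\TV{M-\Mb}>\eps$. Without assumptions on $M$, no trajectory length suffices for this.

\begin{lemma}
Let every entry of $\Mb$ be $1/d$, and let $2/d\le\eps<1/2$. For every $m$ and every rule, there are a chain $M$ with $\TV{M-\Mb}>\eps$ and an initial state for which the rule outputs a row at distance more than $\eps$ with probability at most $1/2$.
\end{lemma}

\begin{proof}
For $i\in\{1,2\}$, define $M_i$ as follows. State $i$ is absorbing, state $3-i$ is intact, and every other row is uniform on $\{3,\dots,d\}$. Those other rows are at distance $2/d$ from the reference, so row $i$ is the only one at distance more than $\eps$. Started at state $3$, the chains $M_1$ and $M_2$ have the same law.
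\end{proof}

\end{document}
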